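# Optimal variable selection from credible sets under a log-concave prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Selecting variables from the credible sets of a continuous prior avoids a search over models. When the number of predictors $p$ far exceeds the sample size $n$, however, the priors known to give optimal selection are not log-concave, and their posteriors can be multimodal. This paper shows that log-concavity need not be given up. We construct log-concave priors, depending on the design but not on the response, under which each posterior draw is a penalized least squares solution plus a controlled perturbation. For Gaussian designs whose covariance has smallest eigenvalue bounded away from zero, a credible rectangle of any fixed level selects the true model once the nonzero coefficients exceed a multiple of $\sigma\sqrt{(\log p)/n}$. No procedure can improve this order. The dimension may grow exponentially, no incoherence condition is imposed, and the only further restriction on the sparse coefficient vector is a growing bound on its $L_1$ norm. The posterior can be sampled in polynomial time for every response. A companion prior has a minimax rate posterior mean and credible rectangles with uniform coverage. Dependence on the design matters: beyond $p\approx n^2$, the usual log-concave priors, including the normal and the Laplace, rank predictors by marginal covariance.

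*Key Words*: Bayesian variable selection; Credible set; Log-concave prior; Minimax rate; Moreau envelope.

# 1 Introduction

Let $Y=X\beta^0+\varepsilon$, where $X$ is an $n\times p$ design with columns $X_j$ and the errors have scale $\sigma$. Write $A=\{j:\beta^0_j\ne0\}$ and $q=\max(1,|A|)$. The goal is to recover $A$ when $p\gg n$. For Gaussian designs this requires the nonzero coefficients to be at least of order
$$\delta_n=\sigma\sqrt{(\log p)/n}$$
(Wainwright, 2009). Folded concave penalties attain this order without incoherence conditions (Zhang, 2010; Loh and Wainwright, 2017).

Bondell and Reich (2012) proposed a Bayesian route with no prior on models. One fits the full model under a conjugate normal prior and reports the sparsest point of a credible set. They proved consistency of elliptical sets for fixed $p$. They also proved consistency of rectangular sets for exponentially large $p$, but under a condition, their (B4), which puts $\beta^0$ almost in the row space of $X$. For a well conditioned random design with $p\gg n$, a fixed vector is instead almost orthogonal to that space. Zhang and Bondell (2018) treated shrinkage priors, with $p$ growing more slowly than $n$.

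Optimal or nearly optimal Bayesian selection for $p\gg n$ has since been obtained with spike and slab priors (Narisetty and He, 2014; Castillo, Schmidt-Hieber and van der Vaart, 2015) and with heavy-tailed shrinkage priors (Song and Liang, 2023). None of these is log-concave. The available polynomial-time samplers for sparse priors rely on assumptions about the design and about how the response was generated (Yang, Wainwright and Jordan, 2016; Kumar et al., 2025).

A log-concave prior gives a posterior that can be sampled for any response, but the statistical evidence has been discouraging. The Laplace prior (Park and Casella, 2008) fails to contract at the sparse rate even in the sequence model (Castillo et al., 2015). Lasso rates can be restored by raising this posterior to a very high power (Dalalyan, Grappin and Paris, 2018), but the result is no longer a posterior for the model.

This leaves open the question behind the proposal of Bondell and Reich. Can the credible sets of an easily sampled, unimodal posterior select variables optimally when $p\gg n$? We show that they can. The idea is to use the optimal value of a penalized credible region problem as the negative log prior. To our knowledge, the resulting priors are the first log-concave priors shown to attain the optimal selection threshold, or the minimax estimation rate, in this regime. The credible level needs no tuning and the sets need no inflation.

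The ingredients have precedents. Moreau envelopes with an isotropic quadratic are used to smooth posteriors for computation (Durmus, Moulines and Pereyra, 2018), and as a penalty by Chernozhukov, Hansen and Liao (2017). Pal and Ghosal (2024) apply a Lasso map to draws from a conjugate posterior, and randomly perturbed Lasso problems occur in selective inference (Tian and Taylor, 2018). Selesnick (2017) offsets a nonconvex penalty by the curvature of the loss. Our analysis uses the known sub-Gaussianity of the score of a smooth density (Negrea, 2022; Altschuler and Chewi, 2024). The new point is that a design-dependent envelope makes this score no larger, coordinate by coordinate, than the regression noise.

Section 2 defines the priors and discusses computation. Section 3 gives the theory, and Section 4 discusses its limits. Proofs are in the Appendix.

# 2 Envelope priors

## 2.1 The approach

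Let $X^+$ be the Moore–Penrose inverse of $X$, let $P=X^+X$ be the projection onto its row space, and let $d$ be its smallest nonzero singular value. The Euclidean norm is written $\|\cdot\|$. For $0<\tau\le n$ put
$$Q=X^TX+\tau(I-P),\qquad \omega=\sigma\sqrt{(\log p)/\tau}.$$
Let $h$ be a closed proper convex function with $h(s)\to\infty$ as $\|s\|\to\infty$. The *envelope prior* is
$$\pi(\beta)\propto e^{-V(\beta)/\sigma^2},\qquad V(\beta)=\min_s\Big\{h(s)+\tfrac12(\beta-s)^TQ(\beta-s)\Big\}.\tag{1}$$
The minimizer $s(\beta)$ is unique and continuous in $\beta$. The function $V$ is finite and convex and grows at least linearly, so $\pi$ is a proper log-concave density. With the normal likelihood, the posterior $\Pi(\cdot\mid Y)$ has density proportional to $e^{-U/\sigma^2}$, where
$$U(\beta)=\tfrac12\|Y-X\beta\|^2+V(\beta).$$

Let $\hat\beta$ be the posterior mean. Fix $\alpha\in(0,1)$, and let $t_\alpha$ be the posterior $(1-\alpha)$ quantile of $\|\beta-\hat\beta\|_\infty$. The credible rectangle and the support of its sparsest points are
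$$\mathcal C_\alpha=\{\beta:\|\beta-\hat\beta\|_\infty\le t_\alpha\},\qquad A_n=\{j:|\hat\beta_j|>t_\alpha\}.$$

Three choices of $h$ are studied, all with $\lambda=24\,n\delta_n$.

**The $L_1$ prior.** Take $h(s)=\lambda\|s\|_1$. On the polytope $\|Q\beta\|_\infty\le\lambda$, this prior is proportional to a normal density. That normal is a $g$-prior on the row space and the prior of Bondell and Reich on the null space. Farther out, the tails are exponential.

The other two choices have the form
$$h(s)=\tfrac14f(\theta),\qquad \theta=(I+P)s.\tag{2}$$
They use constants $\rho\in(0,1]$, $L\ge1$ and $\bar q\ge1$ that describe the design, as specified in Section 3.

**The $L_0$ prior.** Here $f$ is the largest convex function on $\mathbb R^p$ satisfying
$$f(\theta)\le\tfrac14\|X\theta\|^2+\frac{\lambda^2}{\rho n}\|\theta\|_0\quad\text{whenever }\|\theta\|_0\le\bar q.\tag{3}$$

**The folded prior.** Put $R=\lambda/(2L\log^2p)$. Let $f(\theta)=\infty$ if $\|\theta\|_1>R$, and otherwise let
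$$f(\theta)=\tfrac14\|X\theta\|^2+\sum_{j=1}^p\int_0^{|\theta_j|}\psi(t)_+\,dt,\qquad \psi(t)=\lambda+LR\log p\,\log\Big(1+\frac{pt}{R}\Big)-\frac{\rho nt}2.\tag{4}$$
Without its middle term, $\psi$ would give the minimax concave penalty of Zhang (2010). That term adds curvature near zero. Under a restricted eigenvalue condition it makes $f$ convex on the whole $L_1$ ball, even though $p>n$.

## 2.2 Computation

For the $L_1$ prior, evaluating $U$ and its gradient means solving one Lasso problem, of the same form as the penalized credible region problem. For the folded prior it means solving an explicit convex program.

The gradient of $U$ is Lipschitz, and $U(0)=\|Y\|^2/2$. When $d^2\ge\tau$, the two priors satisfy $V(\beta)\ge\lambda\|\beta\|-\lambda^2/(2\tau)$ and $V(\beta)\ge\tau(\|\beta\|-R)_+^2/2$, respectively. These bounds give explicit inner and outer radii for the level sets of $U$. General log-concave samplers (Lovász and Vempala, 2006) therefore run in polynomial time. This holds for every $Y$, whether or not the model is correct or sparse.

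No efficiency is claimed for the $L_0$ prior. It shows what log-concavity permits under a sparse eigenvalue condition.

# 3 Asymptotic Theory

## 3.1 Posterior draws as penalized estimators

The first result requires no assumption on the data.

THEOREM 1 *Fix any $X$ and $Y$, and any $h$ as in Section 2.1. Draw $\beta$ from the posterior under (1), and let $s=s(\beta)$. There is a random vector $\eta=\eta(\beta)$ such that*
$$s\in\arg\min_{s'}\Big\{\tfrac14\|Y-Xs'\|^2+h(s')-\eta^Ts'\Big\},\tag{5}$$
$$\beta=s+\tfrac12X^+(Y-Xs)+Q^{-1}\eta,\tag{6}$$
$$E\big(e^{a^T\eta}\mid Y\big)\le e^{\sigma^2a^TQa/2}\quad\text{for all }a\in\mathbb R^p.\tag{7}$$

For standardized columns the diagonal of $Q$ is of order $n$. The coordinates of $\eta$ are then no larger in order than those of $X^T\varepsilon$, however large $p$ is. Arguments for penalized estimators can thus be applied to individual posterior draws.

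Two properties of $Q$ are responsible: its diagonal is $O(n)$, and $XQ^{-1}X^T$ is bounded. An isotropic choice $Q=\tau I$ would need $\tau\lesssim n$ for the first and $\tau\gtrsim p$ for the second.

## 3.2 Contraction and coverage

Limits are taken as $n\to\infty$. The following conditions are used.

(C1) The errors satisfy $Ee^{a^T\varepsilon}\le e^{\sigma^2\|a\|^2/2}$ for all $a$. Also $p\ge16n$, $d^2\ge n$, and $\|X_j\|^2\le2n$ for all $j$.

(C2) $\|Xv\|^2\ge\rho n\|v\|^2-L\log p\,\|v\|_1^2$ for all $v$, and $q\le\rho n/(32L\log p)$.

(C3) $d^2\ge nq$, and $\|v\|_\infty\le K\|X^TXv/n\|_\infty$ whenever $\|v_{A^c}\|_1\le3\|v_A\|_1$.

Condition (C1) allows $\sigma$ to be any upper bound on the noise level. Condition (C2) is a standard restricted eigenvalue condition. The optional condition (C3) is a cone invertibility condition of the kind introduced by Ye and Zhang (2010).

The conclusion sought for the credible rectangle is
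$$\frac\omega3<t_\alpha<5\omega,\qquad\beta^0\in\mathcal C_\alpha,\qquad\{j:|\beta_j^0|>5\omega\}\subseteq A_n\subseteq A.\tag{8}$$

THEOREM 2 *Use the $L_1$ prior with $1\le\tau\le n$, and assume (C1) and (C2). Let $r=1$ if (C3) holds, and $r=q$ otherwise. There is a constant $C$, depending only on $\rho$ and $K$, such that the following hold with probability tending to one, uniformly over $X$ and $\beta^0$.*

*(a) With posterior probability at least $1-6p^{-5}$,*
$$\|s(\beta)-\beta^0\|\le C\sqrt q\,\delta_n\quad\text{and}\quad\|\beta-\beta^0\|_\infty\le C\sqrt r\,\delta_n+4\omega.$$

*(b) The posterior mean satisfies $\|\hat\beta-\beta^0\|\le C\sqrt q\,\delta_n+2\sigma\sqrt n/d$.*

*(c) If $\tau\le n/(16C^2r)$, then (8) holds.*

No lower or upper bound on the coefficients is assumed. Under (C3), with $\tau$ a small multiple of $n$, the rectangle is a uniformly valid confidence set of width of order $\delta_n$, and it makes no false selection. Part (b) contrasts with Theorem 2 of Bondell and Reich, on the mean square inconsistency of the conjugate posterior mean.

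## 3.3 Selection at the optimal signal strength

Without (C3), Theorem 2 requires signals of order $\sqrt q\,\delta_n$. The other two priors remove the factor $\sqrt q$. Two further conditions are used.

(C2*) $q\le\bar q$, and $\|Xv\|^2\ge\rho n\|v\|^2$ whenever $\|v\|_0\le2\bar q$.

(C4) $\|P\beta^0\|_\infty\le\delta_n$.

Condition (C4) is the reverse of condition (B4) of Bondell and Reich. It is mild in high dimensions, because $\|P\beta^0\|_\infty\le2n\|\beta^0\|_1/d^2$ and $d^2$ is typically of order $p$.

THEOREM 3 *Assume (C1) and (C4), and let $\tau=10^{-4}\rho^2n$. Use either the $L_0$ prior under (C2\*), or the folded prior under (C2) and $\|\beta^0\|_1\le R/2$. In both cases the prior is log-concave. If*
$$\min_{j\in A}|\beta_j^0|>500\,\delta_n/\rho,$$
*then with probability tending to one (8) holds and $\Pi(\|\beta-\beta^0\|_\infty\le500\,\delta_n/\rho\mid Y)\ge1-6p^{-5}$. In particular, $\Pr(A_n=A)\to1$ for every fixed credible level.*

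The conditions hold for a broad class of correlated designs.

COROLLARY 1 *Let the rows of $X$ be independent $N(0,\Sigma)$, where $\Sigma$ has unit diagonal and smallest eigenvalue at least $c_0>0$. Let the errors be independent of $X$ and as in (C1). There are constants $c,C$ depending only on $c_0$, and choices of $\rho,L,\bar q$ depending only on $c_0,n,p$, such that for $p\ge n^2$ and $q\log p\le cn$ the following hold with probability tending to one.*

*(a) Under the $L_1$ prior, $\|\hat\beta-\beta^0\|\le C\sqrt q\,\delta_n$. Condition (C3) also holds if $q^2\log p=o(n)$ and the absolute row sums of $\Sigma^{-1}$ are bounded.*

*(b) Suppose $\min_{j\in A}|\beta^0_j|\ge C\delta_n$. Then $A_n=A$ under the $L_0$ prior if $\|\beta^0\|_1\le c\sigma p/n^{3/2}$, and under the folded prior if $\|\beta^0\|_1\le c\sigma\sqrt n/(\log p)^{3/2}$.*

The rate in (a) is minimax (Raskutti, Wainwright and Yu, 2011), as is the order of the signal strength in (b). The matrix $\Sigma$ need not be known, and its largest eigenvalue is unrestricted. For signals of order $\delta_n$, the $L_0$ prior allows $q$ of order $n/\log p$, and the folded prior allows $q$ of order $n/\log^2p$.

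These posteriors are also well conditioned.

COROLLARY 2 *Under the conditions of Theorem 3, with probability tending to one, the posterior covariance of $Q^{1/2}\beta/\sigma$ has operator norm at most a universal constant.*

The Poincaré constant of a log-concave law on $\mathbb R^p$ is at most $C\log p$ times the operator norm of its covariance (Klartag, 2023). Bizeul, Klartag and Lehec (2026) removed the logarithm. Hence the Langevin diffusion in these coordinates has a spectral gap bounded below independently of $n$, $p$ and $q$.

## 3.4 Why simpler priors fail

No normal prior satisfies Theorem 2(c), even if it depends on $X$. Its posterior mean has the form $MY+b$, and $t_\alpha$ does not depend on $Y$. Since $MX$ has rank less than $p$, some column $j$ of $MX$ either has a nonzero off-diagonal entry or vanishes. In the first case, $\beta^0=Te_j$ causes a false selection for large $T$. In the second, $A_n$ has the same law under $Te_j$ as under $0$.

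Non-normal tails do not help if the prior ignores the design.

THEOREM 4 *Let the rows of $X$ be independent $N(0,\Sigma)$ with unit diagonal, and let the errors be independent $N(0,\sigma^2)$. Suppose that $\|\Sigma\|_{\rm op}$ and $\beta^{0T}\Sigma\beta^0/\sigma^2$ are bounded and that $p/(n^2\log^3p)\to\infty$. Take any log-concave prior that does not depend on the data, is invariant under sign changes of the coordinates, and has common variance $v\le\sigma^2p^{O(1)}$. Then, for each $j$,*
$$\hat\beta_j=\frac{nv}{\sigma^2+pv}\big\{(\Sigma\beta^0)_j+o_P(\sigma)\big\},\qquad \operatorname{Var}(\beta_j\mid Y)=v\{1+o_P(1)\}.$$

This covers the normal, Laplace and elastic net priors. For example, take $\Sigma_{ij}=2^{-|i-j|}$, as in the simulations of Bondell and Reich, and $\beta^0=\sigma(4e_1+e_{10})$. Every such prior ranks the irrelevant predictor 2 above the relevant predictor 10, with or without standardizing by posterior standard deviations. No threshold then selects $A$. The envelope priors select $A$ consistently in this example, within the ranges of $p$ in Corollary 1.

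# 4 Conclusion

Credible sets of a single log-concave posterior can select variables at the optimal signal strength in ultra-high dimensions. The construction lets the prior treat the row space and the null space of the design differently. Theorem 1 holds for any coercive convex penalty, so it is also available for grouped and low-rank structure.

The results have limits. The posterior contracts in the maximum norm but not in the Euclidean norm, since its spread is of order at least $\sigma/\sqrt\tau$ in every null-space direction. The Euclidean rates concern the posterior mean and $s(\beta)$. The priors use a bound on $\sigma$ and constants describing the design, and the numerical constants have not been optimized. We have not studied finite-sample performance. Whether an efficiently computable prior can cover the full range of the $L_0$ prior remains open.

# Appendix

Two standard facts are used repeatedly. If $Ee^{tZ}\le e^{t^2w/2}$ for all $t$, we say that $Z$ has variance proxy $w$, and then $\Pr(|Z|>x)\le2e^{-x^2/(2w)}$. If $Z$ is log-concave and $\Pr(|Z|\le T)\ge3/4$, then $EZ^2\le CT^2$ for a universal $C$ (Borell, 1974).

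Put
$$H=X^TX+Q=2X^TX+\tau(I-P),\qquad D(\beta)=X^T(X\beta-Y)+Q\{\beta-s(\beta)\}.$$
Using $s(\beta)$ as a candidate in the minimization that defines $V(\beta+t)$ gives
$$U(\beta+t)\le U(\beta)+t^TD(\beta)+\tfrac12t^THt\quad\text{for all }\beta,t.\tag{9}$$

**Proof of Theorem 1**

Apply (9) with $-t$ and exponentiate to get
$$e^{t^TD(\beta)/\sigma^2}e^{-U(\beta)/\sigma^2}\le e^{t^THt/(2\sigma^2)}e^{-U(\beta-t)/\sigma^2}.$$
Integration over $\beta$ gives $E(e^{t^TD/\sigma^2}\mid Y)\le e^{t^THt/(2\sigma^2)}$. Define $\eta=QH^{-1}D$ and take $t=\sigma^2H^{-1}Qa$. Since $H\succeq Q$, this proves (7). In particular, $E(\eta\mid Y)=0$.

Next, $D=H(\beta-s)-X^T(Y-Xs)$ and $H^{-1}X^T=X^+/2$. Solving for $\beta$ gives (6).

Finally, optimality in (1) means $Q(\beta-s)\in\partial h(s)$. By (6) and $QX^+=X^T$, this reads
$$\tfrac12X^T(Y-Xs)+\eta\in\partial h(s),\tag{10}$$
which is the optimality condition for (5). ∎

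Theorems 2 and 3 require three lemmas.

LEMMA 1 *If $p\ge16n$, then $\Pi(\|\beta-b\|_\infty\le\omega/3\mid Y)\le p^{-1/2}$ for every $Y$ and every $b\in\mathbb R^p$.*

**Proof of Lemma 1**

Let $E$ be this cube and let $J=\{j:P_{jj}\le1/8\}$. Since $\operatorname{tr}P\le n$, we have $|J|\ge p/2$. For $j\in J$ put $v_j=\omega(I-P)e_j$.

For $j,l\in J$ we have $|P_{jl}|\le1/8$. Any two of the vectors $\pm v_j$ therefore differ by at least $3\omega/4$ in some coordinate. As $E$ has side $2\omega/3$, the translates $E\pm v_j$ are disjoint.

Also $v_j^THv_j\le\tau\omega^2=\sigma^2\log p$. Adding (9) for $t=v_j$ and $t=-v_j$ gives
$$U(\beta+v_j)+U(\beta-v_j)\le2U(\beta)+\sigma^2\log p.$$
By the arithmetic-geometric mean inequality,
$$\Pi(E+v_j\mid Y)+\Pi(E-v_j\mid Y)\ge2p^{-1/2}\,\Pi(E\mid Y).$$
Summing over $J$ yields $1\ge p^{1/2}\,\Pi(E\mid Y)$. ∎

By (6), the vector $u=\beta-\beta^0-Q^{-1}\eta$ satisfies
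$$u=(I-P/2)(s-\beta^0)+X^+\varepsilon/2.\tag{11}$$

LEMMA 2 *Assume (C1). Let $G$ be an event of posterior probability at least $1-4p^{-5}$ on which $\|u\|_\infty\le B$. Then:*

*(i) With posterior probability at least $1-6p^{-5}$, $G$ occurs and $\|\beta-\beta^0\|_\infty\le B+4\omega$.*

*(ii) $\|\hat\beta-\beta^0-E(u1_G\mid Y)\|\le C(B+\omega)p^{-2}$ for a universal $C$.*

*(iii) If $B\le\omega/4$ and $p$ exceeds a constant depending on $\alpha$, then (8) holds.*

**Proof of Lemma 2**

Since $Q\succeq\tau I$, (7) shows that each $(Q^{-1}\eta)_j$ has variance proxy $\sigma^2/\tau$. So $\|Q^{-1}\eta\|_\infty\le4\omega$ except with probability $2p^{-7}$, which gives (i).

Each $\beta_j-\beta_j^0$ is log-concave under the posterior. By (i) and Borell's inequality its second moment is at most $C(B+\omega)^2$, and the same follows for $u_j$. Cauchy–Schwarz then gives $|E(u_j1_{G^c}\mid Y)|\le C(B+\omega)p^{-5/2}$. Since $E(u\mid Y)=\hat\beta-\beta^0$, (ii) follows.

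For (iii), part (ii) gives $\|\hat\beta-\beta^0\|_\infty\le\omega/3$ for large $p$. Lemma 1 gives $t_\alpha>\omega/3$, so $\beta^0\in\mathcal C_\alpha$ and $A_n\subseteq A$. Part (i) gives $t_\alpha\le\omega/3+\omega/4+4\omega<14\omega/3$. If $|\beta_j^0|>5\omega$, then $|\hat\beta_j|>14\omega/3$, so $j\in A_n$. ∎

LEMMA 3 *Let $f$ be given by (3) under (C2\*), or by (4) under (C2). Then $f$ is closed, convex and coercive. Let $\tilde\theta$ have support $A$, with $|\tilde\theta_j|\ge4\lambda/(\rho n)$ for $j\in A$. In case (4), also let $\|\tilde\theta\|_1\le R$. Then*
$$\tfrac12X^TX\tilde\theta+z\in\partial f(\tilde\theta)\quad\text{whenever }z_A=0\text{ and }\|z\|_\infty\le\lambda.$$

**Proof of Lemma 3**

*Case (3).* The function $f$ is convex by definition, and it is finite because the coordinate axes have convex hull $\mathbb R^p$. By (C2*) it dominates the convex function $\rho n\|\theta\|^2/4$.

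Let $F$ denote the right side of (3). For $\|\theta\|_0\le\bar q$ and $\Delta=\theta-\tilde\theta$, condition (C2*) gives
$$F(\theta)-F(\tilde\theta)-(\tfrac12X^TX\tilde\theta+z)^T\Delta\ \ge\ \sum_j\Big[\frac{\rho n}4\Delta_j^2-z_j\Delta_j+\frac{\lambda^2}{\rho n}\big(1_{\theta_j\ne0}-1_{\tilde\theta_j\ne0}\big)\Big].$$
If $j\notin A$ and $\theta_j\neq0$, the summand is nonnegative because $\rho nx^2/4-\lambda|x|\ge-\lambda^2/(\rho n)$. If $j\in A$ and $\theta_j=0$, it is nonnegative by the lower bound on $|\tilde\theta_j|$. The remaining summands are clearly nonnegative.

Thus the affine function with the stated slope and value $F(\tilde\theta)$ at $\tilde\theta$ satisfies (3), so it lies below $f$. Since $f(\tilde\theta)\le F(\tilde\theta)$, it touches $f$ at $\tilde\theta$.

*Case (4).* Write $\psi_+=(\psi-\lambda)+(\lambda+\psi_-)$. As $\psi$ is concave and $\psi(0)>0$, its negative part $\psi_-$ is nondecreasing. The contribution of $\lambda+\psi_-$ to $f$ is therefore convex.

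The rest of $f$ is twice continuously differentiable, with Hessian
$$\tfrac12X^TX+\operatorname{diag}\Big(\frac{LR\log p}{|\theta_j|+R/p}\Big)-\frac{\rho n}2I.$$
If $\|\theta\|_1\le R$, Cauchy–Schwarz gives $\|v\|_1^2\le2R\sum_jv_j^2/(|\theta_j|+R/p)$. By (C2), the Hessian is positive semidefinite. So $f$ is convex and continuous on a compact convex domain.

For $t\le R$, the middle term of $\psi$ is at most $2LR\log^2p=\lambda$. Hence $\psi_+$ vanishes on $[4\lambda/(\rho n),R]$. The derivative of $f$ at $\tilde\theta$ in a feasible direction $v$ is therefore $\tfrac12v^TX^TX\tilde\theta+\lambda\|v_{A^c}\|_1$, which proves the claim. ∎

**Proof of Theorem 2**

By (C1), with probability tending to one,
$$\|X^T\varepsilon\|_\infty\le\lambda/4,\qquad\|X^+\varepsilon\|_\infty\le4\delta_n,\qquad\|\varepsilon\|\le3\sigma\sqrt n.\tag{12}$$
The last bound follows from $Ee^{\|\varepsilon\|^2/(4\sigma^2)}\le2^{n/2}$, obtained by averaging (C1) over a Gaussian $a$. Fix such an $\varepsilon$.

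Since $Q_{jj}\le3n$, the event $G=\{\|\eta\|_\infty\le\lambda/4\}$ has posterior probability at least $1-2p^{-5}$. Let $\Delta=s-\beta^0$. By (10),
$$\tfrac12X^TX\Delta=\tfrac12X^T\varepsilon+\eta-\lambda\zeta,\qquad\zeta\in\partial\|s\|_1.$$
On $G$ this gives $\|X^TX\Delta\|_\infty\le3\lambda$. Multiplying the equation by $\Delta^T$ also gives
$$\|X\Delta\|^2\le\lambda\big(3\|\Delta_A\|_1-\|\Delta_{A^c}\|_1\big).$$
So $\Delta$ lies in the cone of (C3), and $\|\Delta\|_1\le4\sqrt q\|\Delta\|$. By (C2), $\|X\Delta\|^2\ge\rho n\|\Delta\|^2/2$. It follows that
$$\|\Delta\|\le\frac{6\lambda\sqrt q}{\rho n},\qquad\|X\Delta\|^2\le\frac{18\lambda^2q}{\rho n}.$$

By (11) and (12), on $G$ we have
$$\|u\|_\infty\le\|\Delta\|+2\delta_n,\qquad\|u\|\le\|\Delta\|+2\sigma\sqrt n/d.$$
Under (C3), the first bound improves to
$$\|u\|_\infty\le\frac{3K\lambda}n+\frac{\|X\Delta\|}{2d}+2\delta_n\le C\delta_n.$$
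Apply Lemma 2 with $B=C\sqrt r\,\delta_n$. Its three parts give (a), (b) and (c). For (b), the remainder is negligible because $\omega\le\sqrt n\,\delta_n$. ∎

**Proof of Theorem 3**

Log-concavity follows from Lemma 3. Note that $\omega=100\,\delta_n/\rho$, and that $X_A^TX_A\succeq(\rho n/2)I$ in both cases.

Under (2), $s=(I-P/2)\theta$ and $Xs=X\theta/2$. Multiplying (5) by 4 shows that $\theta$ minimizes
$$\Phi(\theta)=\tfrac14\|X\theta\|^2+f(\theta)-(X^TY+\xi)^T\theta,\qquad\xi=4(I-P/2)\eta.$$
By (7), $a^T\xi$ has variance proxy $\sigma^2(4\|Xa\|^2+16\tau\|a\|^2)$.

Let $M_A$ be $(X_A^TX_A)^{-1}$, padded with zeros to a $p\times p$ matrix. Define
$$\Delta=M_A(X^T\varepsilon+\xi),\qquad\tilde\theta=\beta^0+\Delta,\qquad z=X^T(Y-X\tilde\theta)+\xi.$$
Then $z_A=0$. We bound two families of linear forms $a^T(X^T\varepsilon+\xi)$.

*First family.* For $j\notin A$, the coordinate $z_j$ corresponds to $a=e_j-M_AX^TX_j$. Here $\|Xa\|^2\le2n$ and $\|a\|^2\le5/\rho$. The $\varepsilon$ term has variance proxy $2n\sigma^2$, and the $\xi$ term has variance proxy $12n\sigma^2$.

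*Second family.* For $\|v\|\le1$, the form $v^T\Delta$ corresponds to $a=M_Av$. Here $\|Xa\|^2\le2/(\rho n)$ and $\|a\|^2\le4/(\rho n)^2$. The two variance proxies are $2\sigma^2/(\rho n)$ and $12\sigma^2/(\rho n)$. We use $v=e_j$ for $j\in A$, and $v=(I-3P/4)e_j$ for all $j$.

There are $2p$ forms in total. With probability tending to one, (12) holds and the $\varepsilon$ terms in the two families are at most $6n\delta_n$ and $6\delta_n/\sqrt\rho$. Fix such an $\varepsilon$. The $\xi$ terms are at most twice these values on an event $G$ of posterior probability at least $1-4p^{-5}$. On $G$,
$$\|z\|_\infty\le\tfrac34\lambda,\qquad\|\Delta\|_\infty\le\frac{18\delta_n}{\sqrt\rho},\qquad\|(I-3P/4)\Delta\|_\infty\le\frac{18\delta_n}{\sqrt\rho}.$$

The signal condition now gives $|\tilde\theta_j|\ge96\delta_n/\rho=4\lambda/(\rho n)$ for $j\in A$, and $\|\tilde\theta\|_1\le2\|\beta^0\|_1$. For any $\theta'$, apply Lemma 3 with the vector equal to $z_j+\tfrac14\lambda\operatorname{sign}(\theta'_j)$ off $A$ and to zero on $A$. This yields
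$$\Phi(\theta')\ge\Phi(\tilde\theta)+\tfrac14\|X(\theta'-\tilde\theta)\|^2+\tfrac14\lambda\|\theta'_{A^c}\|_1.$$
Since $X_A$ has full column rank, $\tilde\theta$ is the only minimizer of $\Phi$. Hence $\theta=\tilde\theta$ on $G$.

Substituting $s=(I-P/2)\tilde\theta$ in (11) gives, on $G$,
$$u=(I-3P/4)\Delta-\tfrac14P\beta^0+\tfrac12X^+\varepsilon.\tag{13}$$
By (C4) and (12), $\|u\|_\infty\le21\delta_n/\rho\le\omega/4$. Lemma 2 completes the proof. ∎

**Proof of Corollary 1**

Raskutti, Wainwright and Yu (2010, Theorem 1) show that, with probability tending to one,
$$\|Xv\|/\sqrt n\ge\tfrac14\|\Sigma^{1/2}v\|-9\sqrt{(\log p)/n}\,\|v\|_1\quad\text{for all }v.$$
For small $c$ this gives (C2) with $\rho=c_0/32$ and $L=81$. It also gives (C2*), with $\rho/2$ in place of $\rho$ and $\bar q=\lfloor\rho n/(32L\log p)\rfloor$.

Chi-squared tail bounds give $\max_j\|X_j\|^2\le2n$. Write $X=Z\Sigma^{1/2}$ with $Z$ standard normal. The smallest singular value of $Z$ exceeds $\sqrt p/2$ with probability tending to one, so $d^2\ge c_0p/4\ge nq$. Thus (C1) holds and $\sigma\sqrt n/d\le C\delta_n$. The rate in (a) follows from Theorem 2(b).

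Suppose the absolute row sums of $\Sigma^{-1}$ are at most $K_0$. For $v$ in the cone, $\|v\|_1\le4q\|v\|_\infty$, so
$$\|v\|_\infty\le K_0\|X^TXv/n\|_\infty+4qK_0\max_{i,j}|(X^TX/n-\Sigma)_{ij}|\,\|v\|_\infty.$$
The maximum is $O_P(\sqrt{(\log p)/n})$. Hence (C3) holds with $K=2K_0$ when $q^2\log p=o(n)$.

For (b), we have $\|P\beta^0\|_\infty\le8n\|\beta^0\|_1/(c_0p)$. Either bound on $\|\beta^0\|_1$ therefore implies (C4), and the second also implies $\|\beta^0\|_1\le R/2$. Theorem 3 applies. ∎

**Proof of Corollary 2**

By (13), on $G$ we have $\beta=b+T\eta$, where $b$ depends only on the data and $\beta^0$, and
$$T=Q^{-1}+4(I-3P/4)M_A(I-P/2).$$
For $v$ supported on $A$, $v^TQv\le2\|Xv\|^2$, so $\|Q^{1/2}M_AQ^{1/2}\|_{\rm op}\le2$. Since $P$ commutes with $Q$, we get $\|Q^{1/2}TQ^{1/2}\|_{\rm op}\le9$.

For a unit vector $a$, (7) and Chebyshev's inequality now give $|a^TQ^{1/2}(\beta-b)|\le27\sigma$ with posterior probability at least $3/4$. Borell's inequality bounds the variance by $C\sigma^2$. ∎

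**Proof of Theorem 4**

The argument is a pointwise normal approximation for random projections, in the spirit of Eldan and Klartag (2008). Rescale so that $\sigma^2+pv=1$. Then $p^{-C}\le\sigma^2\le1$. Put $m=\sqrt{p/\log p}$, so that $n\log p=o(m)$.

*Step 1: a formula for the moments.* Let $\pi$ be the prior, and let $\pi'$ have density $\beta_j^2/v$ with respect to $\pi$. Obtain $\pi^*$ from $\pi'$ by multiplying $\beta_j$ by an independent uniform variable on $[-1,1]$. Sign symmetry gives
$$\int\beta_jF\,d\pi=v\int\partial_jF\,d\pi^*,$$
which is the zero-bias identity of Goldstein and Reinert (1997).

Let $\phi_\sigma$ be the $N(0,\sigma^2I_n)$ density, and put $N_\nu(y)=\int\phi_\sigma(y-X\beta)\,d\nu(\beta)/\phi_1(y)$. Then
$$\hat\beta_j=v\,\frac{X_j^TY\,N_{\pi^*}(Y)-X_j^T\nabla N_{\pi^*}(Y)}{N_\pi(Y)},\qquad E(\beta_j^2\mid Y)=v\,\frac{N_{\pi'}(Y)}{N_\pi(Y)}.\tag{14}$$

*Step 2: concentration of the prior.* The prior has covariance $vI$, so its Poincaré constant is at most $Cv\log p\le C/m^2$ (Klartag, 2023). By Gromov and Milman (1983), every 1-Lipschitz $F$ satisfies
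$$\nu\big(|F-E_\pi F|>t\big)\le Ce^{-cmt}\tag{15}$$
for $\nu=\pi$. Since $E_\pi\beta_j^4\le Cv^2$, Cauchy–Schwarz extends (15) to $\pi'$. Passing to $\pi^*$ moves $\beta$ by at most $2|\beta_j|$, so (15) holds for $\pi^*$ as well. Let $\nu$ be any of the three laws.

Write $X=Z\Sigma^{1/2}$. Let $P_0$ project onto the span of $\Sigma^{1/2}\beta^0$ and $\Sigma^{1/2}e_j$, and put $B=(I-P_0)\Sigma^{1/2}$. Condition on $\varepsilon$ and $ZP_0$, which fixes $Y$ and $X_j$. With probability tending to one, $\|ZP_0\|_{\rm op}\le2\sqrt n$ and $\|Y\|\le C\sigma\sqrt n$.

For independent draws $b_1,b_2$ from $\nu$ and $k,l\in\{1,2\}$, define
$$w_k=ZP_0\Sigma^{1/2}b_k,\qquad\Gamma_{kl}=b_k^TB^TBb_l+\sigma^21_{k=l},\qquad\kappa=\|\Gamma-I\|_{\rm op}+\max_k\|P_0\Sigma^{1/2}b_k\|.$$
We have $E_\pi\|B\beta\|^2=v\{p-O(1)\}$. Apply (15) to $\|Bb_k\|$, to the at most two coordinates of $P_0\Sigma^{1/2}b_k$, and to $b_1^TB^TBb_2$ given $b_2$ with $\|Bb_2\|\le2$. This gives
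$$\Pr(\kappa>t)\le Ce^{-cmt},\qquad0<t\le\tfrac12.\tag{16}$$

*Step 3: second moments.* Averaging over $Z(I-P_0)$ gives $E\{N_\nu(y_1)N_\nu(y_2)\}=E\,\mathcal K(y_1,y_2)$, where
$$\mathcal K=(\det\Gamma)^{-n/2}\exp\Big\{-\tfrac12\sum_{k,l}(\Gamma^{-1})_{kl}(y_k-w_k)^T(y_l-w_l)+\tfrac12\sum_ky_k^Ty_k\Big\}.$$

If $\kappa\le1/2$, then $|\log\mathcal K|\le Cn\kappa$ for real or complex $y_k$ of norm $O(\sqrt n)$. Cauchy's estimate on discs of radius $\sqrt n$ then bounds every fourth derivative of $\mathcal K$ in unit directions by $Cn^{-2}e^{Cn\kappa}$.

If $\kappa>1/2$, then $\Gamma\succeq\sigma^2I$ bounds $\mathcal K$ and these derivatives by $p^{Cn}$ at real $y_k$ of norm $O(\sqrt n)$. This case has probability at most $Ce^{-cm}$, so its contribution is $o(n^{-2})$.

The same calculation with one draw applies to $EN_\nu(y)$. By (16), uniformly over $\|y\|\le C\sqrt n$ and unit vectors $a,a'$,
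$$E\{N_\nu(y)-1\}^2\to0,\qquad E\{a^T\nabla^2N_\nu(y)a'\}^2\le Cn^{-2}.$$

*Step 4: conclusion.* All three values $N_\nu(Y)$ tend to one in probability. The function $N_{\pi^*}$ is even, so its gradient vanishes at zero and
$$X_j^T\nabla N_{\pi^*}(Y)=\int_0^1X_j^T\nabla^2N_{\pi^*}(tY)\,Y\,dt=O_P(\sigma).$$
Also $X_j^TY=n(\Sigma\beta^0)_j+O_P(\sigma\sqrt n)$. By (14),
$$\hat\beta_j=nv\{(\Sigma\beta^0)_j+o_P(\sigma)\},\qquad E(\beta_j^2\mid Y)=v\{1+o_P(1)\}.$$
Finally, $\hat\beta_j^2/v=O_P(n^2/p)=o_P(1)$. Undoing the rescaling gives the theorem. ∎
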